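Claude

*Autonomous unpublished manuscript*

Article

# Volatility Bursts and the Minimax Exponent for the Noise Density in ARCH-Type CHARN Models

**Abstract:** We determine how accurately a twice differentiable noise density can be estimated at a point in a class of $k$-dimensional CHARN models with $p$ lags. The unknown mean and volatility are sums of a sufficiently smooth part of linear growth and a bounded part of Hölder smoothness $s\ge 0$. The volatility grows at least linearly with the last observation, the noise has four moments, and the process is geometrically mixing with a power tail of index at most $\kappa$. Up to logarithmic factors, the minimax risk is $n^{-2/(k+4+\Delta)}$, where $\Delta\le\kappa$ is explicit and has four regimes. No estimator attains the rate available with observed noise if $s<pk/(k+2)$. When the bounded part is merely measurable, the exact order is $n^{-2/(k+4+\kappa)}$. The estimator does not require knowledge of $\kappa$. A differently tuned version is asymptotically normal.

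**Keywords:** CHARN model; noise density; minimax lower bound; tail index

## 1. Introduction

Conditional heteroscedastic autoregressive nonlinear (CHARN) models let both the location and the scale of a multivariate series depend on its past [1,2]. They have the form

$$X_t=T(Y_t)+V(Y_t)\varepsilon_t,\qquad t\in\mathbb Z, \tag{1}$$

where $X_t\in\mathbb R^k$, $Y_t=(X_{t-1},\dots,X_{t-p})\in\mathbb R^d$ with $d=pk$, and $V(y)$ is symmetric positive definite. The noise $\varepsilon_t$ is independent of $\mathcal F_{t-1}=\sigma(X_j:j<t)$ and has density $f$, mean zero and identity covariance. We observe $X_1,\dots,X_n$ and estimate $f(x)$ at a fixed point $x$.

Ngatchou-Wandji, Ltaifa, Njamen Njomen and Shen [1] studied the kernel estimator computed from residuals, for twice differentiable $f$. For nonparametric $T$ and $V$, they assume that consistent estimators of these functions are available, and they give no rate. They leave asymptotic normality open and draw confidence bounds heuristically, as if the noise were observed. With observed noise the optimal rate would be $n^{-2/(k+4)}$, which we call the oracle rate.

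We ask how far these results can be taken. Our class of models is suggested by the univariate example of [1],

$$T(y)=\theta_0y+\theta_1ye^{-0.03y^2},\qquad V(y)=(\theta_2+\theta_3y^2)^{1/2}, \tag{2}$$

a bounded perturbation of an AR-ARCH model. We allow an unknown smooth part of linear growth and an unknown bounded perturbation of smoothness $s\ge0$. We also assume that the process reaches level $u$ with frequency at least of order $u^{-\kappa}$. Put

$$D=\big(d-(k+2)s\big)_+,\qquad \Delta=\min\Big\{\frac Ds,\ \frac{\kappa D}{d(1-s)},\ \kappa\Big\}, \tag{3}$$

where the first term is omitted if $s=0$ and the second if $s\ge1$. Under assumptions (B1)–(B3) below, with a large enough constant $L$, we prove that the minimax absolute risk $\mathcal R_n$ satisfies, for large $n$,

$$c\,(\log n)^{-2\kappa-8}\,n^{-2/(k+4+\Delta)}\ \le\ \mathcal R_n\ \le\ C\Big(\frac{\log n}{n}\Big)^{2/(k+4+\Delta)}. \tag{4}$$

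Both logarithms can be removed if $s=0$ or $s>d/(k+2)$.

Not knowing $T$ and $V$ therefore costs as much as adding $\Delta$ dimensions to the noise. This cost is positive exactly when $s<d/(k+2)$, but it never exceeds the tail index. The reason is that during a burst of height $u$, a bounded perturbation moves the standardized observation by only $O(1/u)$. The three terms in (3) correspond to smoothing in the centre of the state space, smoothing during moderate bursts, and ignoring the perturbation during high bursts. The lower bound shows that no method improves on the best of the three by a power of $n$.

Section 2 reviews earlier work and defines the class. Section 3 proves the upper bound and asymptotic normality, and Section 4 proves the lower bounds. Examples follow in Section 5 and conclusions in Section 6. Appendix A collects three known tools.

## 2. On the Estimation of the Noise Density

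### 2.1. A Short Review

In nonparametric regression, Ref. [3] showed that the error density can be estimated with oracle accuracy under differentiability assumptions. Ref. [4] bounded the pointwise risk by the larger of the oracle rate and the regression rate. For a twice differentiable regression function of $d$ variables, Ref. [5] obtained the rate $n^{-2/5}$ when $d\le2$ and $n^{-6/(2d+11)}$ otherwise. Ref. [6] showed that partitioning estimates of the regression function do not affect the rate when $d\le3$. For homoscedastic autoregressions of order one with a differentiable mean, Ref. [7] proved rates and a central limit theorem. Outside the oracle regime, these works give upper bounds only. We know of no published minimax result for the noise density that involves the tail index.

Power tails of random recursions go back to [8,9], and the AR(1)-ARCH(1) case is treated in [10]. The closest statistical idea is that of [11], where the transition law of the tail chain is estimated from threshold exceedances. Related ideas are the minimax choice of a threshold in [12] and identification at infinity in [13].

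Our upper bound uses the forecaster of [14,15] and a standard one-step correction. Hiding a change of the noise behind a random mean function is due, for variance estimation, to [16]. Ref. [17] did this under random design by controlling small clusters of design points. The Gaussian damping of terms with nonzero total frequency in Section 4.3 is familiar from the study of Coulomb gases [18].

### 2.2. The Class of Models

Write $y=(y_1,\dots,y_p)$ with $y_j\in\mathbb R^k$, so that the first block of $Y_t$ is $X_{t-1}$. We use $|\cdot|$ for the Euclidean norm of vectors, matrices and tensors, and $\langle z\rangle=(1+|z|^2)^{1/2}$. For a Borel function $g$, let $\|g\|_0=\sup|g|$. For $s>0$, let $\|g\|_s$ be the sum of the supremum norms of the derivatives of orders $0,\dots,\lceil s\rceil-1$ and of the Hölder constant, with exponent $s+1-\lceil s\rceil$, of the last one.

Fix $s\ge0$, $\kappa>0$, $L\ge1$ and an integer $r>\max\{s,d/(k+2)\}$. Define

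$$Q_u=\{y:\ |y_1|\ge u,\ |y|\le Lu\}.$$

Let $\mathcal M$ be the class of stationary models (1) satisfying the following.

**(B1)** The density $f$ is twice continuously differentiable, $\|f\|_{C^2}\le L$, and $\mathbb E|\varepsilon_t|^4\le L$.

**(B2)** One has $V(y)\succeq L^{-1}\langle y_1\rangle I$. Moreover, $T=T^\circ+T^*$ and $V=V^\circ+V^*$, where $\|T^*\|_s,\|V^*\|_s\le L$ and, for $g\in\{T^\circ,V^\circ\}$,

$$|g(0)|\le L,\qquad |\nabla^jg(y)|\le L\langle y_1\rangle^{1-j}\quad(1\le j\le r).$$

**(B3)** The strong mixing coefficient of $(X_t)$ at lag $j$ is at most $Le^{-j/L}$, and $\mathbb P(Y_t\in Q_u)\ge L^{-1}u^{-\kappa}$ for all $u\ge1$.

The minimax risk is $\mathcal R_n=\inf_{\hat f}\sup_{\mathcal M}\mathbb E|\hat f-f(x)|$. Positive constants $c,C$ may change from line to line. They depend only on $k,p,s,r,\kappa,L,x$ and the kernel.

**Remark 1.** None of the four functions in (B2) is known. For large $L$, the conditions on $T^\circ$ and $V^\circ$ hold for linear means and for the volatilities $(\alpha_0+\sum_j\alpha_j|y_j|^2)^{1/2}I$ with nonnegative coefficients and $\alpha_0,\alpha_1>0$. Assumption (B3) describes the usual behavior of stationary ARCH processes; see [9,10].

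## 3. The Upper Bound

### 3.1. Estimating the Mean and the Volatility at a Given Level

Fix a level $u\ge1$, an integer $N\ge2$ and a mesh $h\le1/(2\sqrt d)$. Let $\tau_1<\tau_2<\cdots$ be the times $t>p$ at which $Y_t\in Q_u$. They are finite by ergodicity. We first work on the whole trajectory, and check later that $\tau_N\le n$ with high probability. Put

$$W_i=Y_{\tau_i}/u\in Q_1,\qquad Z_i=X_{\tau_i}/u=m_i+\Sigma_i\varepsilon_{\tau_i},$$

where $m_i=T(Y_{\tau_i})/u$ and $\Sigma_i=V(Y_{\tau_i})/u$. Since $\tau_i-1$ is a stopping time, $\varepsilon_{\tau_i}$ has density $f$ given $\mathcal F_{\tau_i-1}$. We write $\mathbb E_i$ for the conditional expectation given this $\sigma$-field. By (B2), there is a constant $C_0$ such that $|m_i|\le C_0$ and $L^{-1}I\preceq\Sigma_i\preceq C_0I$.

Cover $Q_1$ by $O(h^{-d})$ disjoint cubes of side $h$, each meeting $Q_1$. For each cube, with centre $w_0$, multiply its indicator by the monomials of degree at most $2r$ in $(w-w_0)/h$. Let $\psi_i$ be the vector of all these functions evaluated at $W_i$. It has dimension $O(h^{-d})$, and $|\psi_i|\le C$. We forecast each coordinate $\zeta_i$ of $(Z_i,Z_iZ_i^\top)$ by

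$$\hat\zeta_i=\psi_i^\top G_i^{-1}\sum_{j<i}\psi_j\zeta_j,\qquad G_i=I+\sum_{j\le i}\psi_j\psi_j^\top . \tag{5}$$

Let $\hat m_i$ be the projection of the forecast of $Z_i$ on the ball of radius $C_0$. Subtract $\hat m_i\hat m_i^\top$ from the forecast of $Z_iZ_i^\top$, project the result on $\{M:L^{-2}I\preceq M\preceq C_0^2I\}$, and let $\hat\Sigma_i$ be the positive square root of this projection. Both estimates are $\mathcal F_{\tau_i-1}$-measurable. Define

$$\delta_i=|\hat m_i-m_i|+|\hat\Sigma_i-\Sigma_i|,\qquad \delta^2=h^{2r}+u^{-2}\min(1,uh)^{2s}+\frac{\log N}{Nh^d}.$$

**Proposition 1.** *Assume (B1)–(B3). Then $N^{-1}\sum_{i\le N}\mathbb E\delta_i^2\le C\delta^2$.*

**Proof.** On every cube $|w_1|\ge1/2$, so $w\mapsto T^\circ(uw)/u$ has bounded derivatives up to order $r$. Its Taylor polynomial of degree $r-1$ approximates it within $Ch^r$. We approximate $T^*(uw)/u$ by its Taylor polynomial if $s>0$ and $uh\le1$, and by zero otherwise. The total error is at most $C\rho$, where $\rho=h^r+u^{-1}\min(1,uh)^s$. The coefficients in the variable $(w-w_0)/h$ are bounded. The same holds for $V$.

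Since $\mathbb E_iZ_i=m_i$ and $\mathbb E_iZ_iZ_i^\top=\Sigma_i^2+m_im_i^\top$, each coordinate admits a deterministic vector $\beta$ with

$$|\beta|^2\le Ch^{-d},\qquad|\mathbb E_i\zeta_i-\beta^\top\psi_i|\le C\rho .$$

Take expectations in Theorem A1. The conditional variances of the $\zeta_i$ cancel. Moreover, $\psi_i^\top G_i^{-1}\psi_i$ is $\mathcal F_{\tau_i-1}$-measurable, and $\mathbb E_i\zeta_i^2\le C$ by (B1). Hence

$$\sum_{i\le N}\mathbb E(\hat\zeta_i-\mathbb E_i\zeta_i)^2\le CN\rho^2+Ch^{-d}+C\,\mathbb E\log\det G_N\le CN\delta^2 .$$

The projections, the map $m\mapsto mm^\top$ and the square root are Lipschitz on the sets where they are used. The result follows. $\square$

### 3.2. A Corrected Kernel Estimator

Let $K$ be an even, compactly supported $C^1$ probability density, and let $K_a=a^{-k}K(\cdot/a)$ for $a\le1$. The residuals and their kernel estimator are

$$\hat\varepsilon_i=\hat\Sigma_i^{-1}(Z_i-\hat m_i),\qquad \tilde f(z)=\frac1N\sum_{i\le N}K_a(z-\hat\varepsilon_i).$$

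To remove the first-order effect of the forecast errors, let $E_i$ be the solution of the linear equation

$$\hat\Sigma_iE_i+E_i\hat\Sigma_i=(Z_i-\hat m_i)(Z_i-\hat m_i)^\top-\hat\Sigma_i^2 .$$

The solution map has norm at most $L/2$. Put $\hat B_i=\hat\Sigma_i^{-1}E_i$ and $J_i=(\operatorname{tr}\hat B_i,\ \hat\varepsilon_i+\hat B_ix)\in\mathbb R^{1+k}$. Our estimator is

$$\hat f=\tilde f(x)+\tilde F^\top\bar J,\qquad \tilde F=(\tilde f(x),\nabla\tilde f(x)),\qquad \bar J=\frac1N\sum_{i\le N}J_i. \tag{6}$$

#### 3.2.1. An Expansion

**Proposition 2.** *Assume (B1)–(B3). Let $M_N=N^{-1}\sum_{i\le N}\{K_a(x-\hat\varepsilon_i)-\mathbb E_iK_a(x-\hat\varepsilon_i)\}$. Then $\mathbb EM_N^2\le C/(Na^k)$ and*

$$\mathbb E|\hat f-f(x)-M_N|\le C\big\{a^2+\delta^2+N^{-1/2}+\delta(Na^{k+2})^{-1/2}\big\}.$$

**Proof.** One has $\hat\varepsilon_i=\mu_i+(I+B_i)\varepsilon_{\tau_i}$, with $\mu_i=\hat\Sigma_i^{-1}(m_i-\hat m_i)$ and $B_i=\hat\Sigma_i^{-1}(\Sigma_i-\hat\Sigma_i)$. Its conditional density is

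$$g_i(z)=f\big((I+B_i)^{-1}(z-\mu_i)\big)/\det(I+B_i).$$

For $0\le t\le1$, the matrix $I+tB_i=\hat\Sigma_i^{-1}\{(1-t)\hat\Sigma_i+t\Sigma_i\}$ and its inverse are bounded. Thus $\|g_i\|_{C^2}\le C$, $\nabla g_i(x)=\nabla f(x)+O(\delta_i)$, and

$$g_i(x)=f(x)-f(x)\operatorname{tr}B_i-\nabla f(x)^\top(\mu_i+B_ix)+O(\delta_i^2).$$

Also, $\mathbb E_i\hat\varepsilon_i=\mu_i$. Expanding $\Sigma_i^2$ around $\hat\Sigma_i$ gives $\mathbb E_i\hat B_i=B_i+O(\delta_i^2)$. With $F=(f(x),\nabla f(x))$, we obtain

$$\mathbb E_i\{K_a(x-\hat\varepsilon_i)+F^\top J_i\}=f(x)+O(a^2+\delta_i^2). \tag{7}$$

The conditional second moments of $K_a(x-\hat\varepsilon_i)$, $\nabla K_a(x-\hat\varepsilon_i)$ and $J_i$ are $O(a^{-k})$, $O(a^{-k-2})$ and $O(1)$. The conditional means of the first two are within $O(a+\delta_i)$ of $f(x)$ and $\nabla f(x)$. As $\delta_i\le C$, also $\mathbb E_iJ_i=O(\delta_i)$. Orthogonality of martingale differences and Proposition 1 give the bound on $M_N$, together with

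$$\mathbb E|\tilde F-F|^2\le C\{a^2+\delta^2+(Na^{k+2})^{-1}\},\qquad \mathbb E|\bar J|^2\le C\delta^2 .$$

Now $\hat f-f(x)-M_N$ is the sum of the average of the remainders in (7), the term $N^{-1}\sum_iF^\top(J_i-\mathbb E_iJ_i)$, and the term $(\tilde F-F)^\top\bar J$. Proposition 1 and the Cauchy–Schwarz inequality complete the proof. $\square$

#### 3.2.2. The Rate of Convergence

For $a=2^{-j}$, with $j$ larger than a suitable constant, consider the following three designs.

| Design | Used when | Level $u$ | Mesh $h$ |
|---|---|---|---|
| Centre | $s>0$ | $1$ | $a^{1/s}$ |
| Moderate bursts | $s<1$ | $a^{-D/(d(1-s))}$ | $a^{(k+2)/d}$ |
| High bursts | always | $a^{-1}$ | $a^{1/r}$ |

In each of them, take $N=\lceil\max\{a^{-k-4},\,a^{-2}h^{-d}\log(1/a)\}\rceil$. Among all designs and values of $a$ for which $\tau_N\le n$, choose one with the smallest $a$. Let $\hat f_n$ be the corresponding estimator (6), truncated to $[0,L]$. If there is no such design, set $\hat f_n=0$. This rule does not involve $\kappa$.

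**Proposition 3.** *For large $n$,*

$$\sup_{\mathcal M}\mathbb E|\hat f_n-f(x)|\le C(\log n/n)^{2/(k+4+\Delta)}.$$

*The logarithm can be omitted if $\Delta=\kappa$ or $s>d/(k+2)$.*

**Proof.** In each design $h^r\le a$ and $u^{-1}\min(1,uh)^s\le a$, so $\delta\le Ca$. Since $N\ge a^{-k-4}$, Proposition 2 gives $\mathbb E|\hat f-f(x)|\le Ca^2$.

Let $\pi_u=\mathbb P(Y_t\in Q_u)$, and suppose that $n\ge2p$ and $4LNu^\kappa\le n$. The number of visits to $Q_u$ at times $p<t\le n$ has mean at least $n\pi_u/2\ge2N$. By (B3), its variance is at most

$$Cn\sum_{j\ge0}\min(\pi_u,e^{-j/L})\le Cn\pi_u\log n.$$

Chebyshev's inequality yields

$$\mathbb P(\tau_N>n)\le C\log n/N. \tag{8}$$

The three designs correspond, in order, to the three terms of (3). For a design attaining the minimum, $Nu^\kappa\le Ca^{-(k+4+\Delta)}\log(1/a)$. The logarithm is absent for high bursts, because $d/r<k+2$, and for the centre when $d/s<k+2$. Hence (8) applies to this design at a dyadic value $a_*\asymp(\log n/n)^{1/(k+4+\Delta)}$, without the logarithm in those two cases. When this design is completed by time $n$, the selected $a$ is at most $a_*$. Therefore

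$$\mathbb E|\hat f_n-f(x)|\le Ca_*^{k+4}\log n+\sum_{j:\,2^{-j}\le a_*}C4^{-j}\le Ca_*^2.\qquad\square$$

#### 3.2.3. Asymptotic Normality

**Proposition 4.** *Assume (B1)–(B3). Let $a,u,h,N$ be deterministic sequences such that*

$$Nu^\kappa/n\to0,\quad N/\log n\to\infty,\quad Na^k\to\infty,\quad Na^{k+4}\to0,\quad \delta/a\to0 .$$

*Then $\mathbb P(\tau_N\le n)\to1$, and the estimator (6) satisfies*

$$\sqrt{Na^k}\,\{\hat f-f(x)\}\Longrightarrow\mathcal N\Big(0,\ f(x)\int K^2\Big).$$

**Proof.** The first claim follows from (8). By Proposition 2, it suffices to treat $\sqrt{Na^k}M_N$. Its martingale increments are bounded by $C(Na^k)^{-1/2}\to0$. Their conditional variances sum to $f(x)\int K^2+O(a+N^{-1}\sum_i\delta_i)$, which tends in probability to $f(x)\int K^2$. These two facts give the result by the martingale central limit theorem [19, Corollary 3.1]. $\square$

**Remark 2.** The conditions hold for every $s\ge0$ with

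$$a=n^{-1/(k+4+\kappa)}\log n,\qquad u=a^{-1}\log n,\qquad N=\lceil a^{-k-4}/\log n\rceil,\qquad h=a^\nu,$$

where $1/r<\nu<(k+2)/d$. Thus, if $f(x)>0$, confidence bounds of the form used in [1] are asymptotically valid for (6), with $N$ in place of $n$.

## 4. The Lower Bounds

In this section $n$ is large, $\ell=\log n$, and the constants $c,C$ do not depend on $L$. We write $\mathbf e$ for the first unit vector of $\mathbb R^k$, $\varphi_\sigma$ for the $\mathcal N(0,\sigma^2I)$ density, and $\varphi=\varphi_1$.

### 4.1. The Test Models

A pair of densities $f_+,f_-$, depending on $n$, is called *admissible* if both have mean zero and identity covariance, and

$$\|f_\pm\|_{C^2}\le C,\qquad f_\pm(z)\ge ce^{-3|z|^2/5},\qquad |f_\pm(z)-\varphi(z)|\le n^{-c}e^{-2|z|^2/5}. \tag{9}$$

Given such a pair, put

$$\alpha=\max_\pm\Big(\int|z|^\kappa f_\pm\Big)^{-1/\kappa},\qquad R(z)=1+\langle z\rangle,\qquad v(y)=\alpha R(y_1).$$

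Write $R_t=R(X_t)$ and $\gamma=\kappa-1/\ell$. The test models are

$$X_t=T(Y_t)+v(Y_t)\varepsilon_t,\qquad \varepsilon_t\sim f_\pm . \tag{10}$$

They all have the same volatility. By the *started chain* we mean the solution with $X_t=0$ for $t\le0$.

**Proposition 5.** *Let $f_\pm$ be admissible and let $L$ be large enough.*

*(i) One has $\alpha^\gamma\int|z|^\gamma f_\pm\le1-c/\ell$.*

*(ii) If $|T|\le1/2$, the started chain satisfies $\mathbb P(R_t>u)\le Cu^{-\kappa}$ for all $t$ and $0<u\le n$. This remains true if the $T(Y_t)$ are replaced by any random vectors of norm at most $1/2$.*

*(iii) If $\|T\|_s\le1/2$, then (10) has a stationary solution in $\mathcal M$. The values $X_{n+1},\dots,X_{2n}$ of the started chain are within $Ce^{-cn}$ of a stationary sample in total variation.*

**Proof.** Fix a sign, and let $A_t=\alpha|\varepsilon_t|$. By (9), $\mathbb EA_t^\beta$ is within $Cn^{-c}$ of its Gaussian counterpart, uniformly in $\beta\in[0,2\kappa]$. The latter is strictly convex in $\beta$ and equals one at $0$ and at $\kappa$. This proves (i). It also shows that $\mathbb EA_t^\beta\le1-c_\beta$ for each fixed $\beta\in(0,\kappa)$. Since $\mathbb EA_t^\kappa\ge1$, there is $\kappa'\in[\gamma,\kappa]$ with $\mathbb EA_t^{\kappa'}=1$.

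When the drift has norm at most $1/2$,

$$A_tR_{t-1}+\tfrac12\le R_t\le A_tR_{t-1}+3. \tag{11}$$

Let $S=1+A_t+A_tA_{t-1}+\cdots$. Iterating (11) gives $R_t\le3S$ for the started chain, and $S/2\le R_t\le3S$ for a stationary solution. Moreover, $\mathbb ES^\beta\le C_\beta$ for each fixed $\beta\in(0,\kappa)$.

We need a form of the Kesten–Goldie estimate that is uniform in $n$, and we obtain it by the implicit renewal idea of [9]. Let $A$ be a copy of $A_t$ independent of $S$, so that $S$ has the law of $1+AS$. Put

$$\Psi(z)=\min(z^{\kappa'},1),\qquad \Xi(z)=\Psi(z)-\mathbb E\Psi(Az).$$

Jensen's inequality gives $\Xi\ge0$. For $z\le1$ one has $\Xi(z)=\mathbb E((Az)^{\kappa'}-1)_+$, so $\Xi(z)\le\min(1,Cz^{2\kappa'})$ for all $z$. Also $\Xi\ge c$ on $[1,2]$, because $\mathbb P(A\le1/4)\ge c$. Finally,

$$\mathbb E\,\Xi(S/u)=\mathbb E\big\{\Psi((1+AS)/u)-\Psi(AS/u)\big\}. \tag{12}$$

The right-hand side is at most $Cu^{-\kappa'}\mathbb ES^{(\kappa-1)_+}\le Cu^{-\kappa'}$. Hence $\mathbb P(u\le S\le2u)\le Cu^{-\kappa'}$, and dyadic summation gives $\mathbb P(S>u)\le Cu^{-\kappa'}$. This proves (ii), since $u^{\kappa-\kappa'}\le e$ for $u\le n$.

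Choose a constant $u_0$ with $\mathbb P(1+AS\le u_0)\ge1/2$. For $u\ge u_0$, this event contributes at least $cu^{-\kappa'}$ to the right-hand side of (12). By the upper tail bound, the event $\{S/u\notin[1/C_1,C_1]\}$ contributes at most $C(C_1u)^{-\kappa'}$ to the left-hand side. For a large constant $C_1$, it follows that

$$\mathbb P(u/C_1\le S\le C_1u)\ge cu^{-\kappa}. \tag{13}$$

Enlarging $C_1$ extends this to all $u\ge1$.

For (iii), let $\beta=\min(1,\kappa/2)$. By (11), $\mathbb E(R_t^\beta\mid\mathcal F_{t-1})\le(1-c)R_{t-1}^\beta+3$. By (9), the $p$-step transition density of $(Y_t)$ is bounded below on $[0,1]^d$, uniformly over starting points with bounded $y_1$. Apply Theorem A2 to the $p$-step kernel. Its unique invariant law is also invariant for one step. The theorem gives the total variation claim and geometric mixing, with uniform constants.

Given that $R_{t-p-1}\in[u/(2C_1),3C_1u]$, the next $p$ observations all have norm in $[u,2u]$ with probability at least $c$, again by (9). Together with (13), this proves the tail condition in (B3). Conditions (B1) and (B2) hold with $T^\circ=0$, $T^*=T$, $V^\circ=vI$ and $V^*=0$. $\square$

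We use the usual reduction to two mixtures [20, Section 2.7.4]. For each sign, put a prior on $T$ giving mass $1-o(1)$ to $\{\|T\|_s\le1/2\}$. Let $\mathrm{TV}$ be the total variation distance between the two resulting laws of the first $2n$ values of the started chain. An estimator yields a test by choosing the nearer of $f_+(x)$ and $f_-(x)$. By Proposition 5(iii), every estimator therefore satisfies

$$\sup_{\mathcal M}\mathbb P\Big(|\hat f-f(x)|\ge\tfrac12|f_+(x)-f_-(x)|\Big)\ge\frac{1-\mathrm{TV}}2-o(1). \tag{14}$$

### 4.2. The Oracle Bound and the Measurable Case

**Proposition 6.** *For $L$ and $n$ large enough, $\mathcal R_n\ge cn^{-2/(k+4)}$. If $s=0$, then $\mathcal R_n\ge cn^{-2/(k+4+\kappa)}$.*

**Proof.** Let $b=c_0n^{-1/(k+4)}$ for the first claim and $b=c_0n^{-1/(k+4+\kappa)}$ for the second, where $c_0$ is small. Put $q=k+3$, and let $B$ be binomial with parameters $(q,1/2)$. Let $\xi_+$ and $\xi_-$ be independent, with the laws of $B-q/2$ given that $B$ is even and odd, respectively. Since $\sum_j(-1)^j\binom qj j^i=0$ for $i<q$, their moments agree up to order $q-1$. In particular, both have mean zero and variance $q/4$.

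Choose a smooth function $\psi$ supported in the ball of radius $1/2$ around $q\mathbf e/2$, equal to one at its centre, and with vanishing moments up to order two. Let $g_0$ be the $\mathcal N(0,I-\frac14qb^2\mathbf e\mathbf e^\top)$ density, and define

$$g(z)=g_0(z)+b^2\psi\big((z-x)/b\big),\qquad f_\pm(z)=\mathbb E\,g(z-b\xi_\pm\mathbf e).$$

This pair is admissible. By Taylor's formula, $g_0$ contributes $O(b^qe^{-2|z|^2/5})$ to $f_+(z)-f_-(z)$. Only $\xi_+$ takes the value $-q/2$. Consequently,

$$f_+(x)-f_-(x)=2^{1-q}b^2+O(b^q),\qquad \int\frac{(f_+-f_-)^2}{f_-}\le Cb^{k+4}.$$

With $T=0$, the Kullback–Leibler divergence between the started chains is at most $Cnb^{k+4}$. For small $c_0$, Pinsker's inequality and (14) prove the first claim.

Now let $s=0$. Partition $\mathbb R^k$ into cubes of side $n^{-3}$. Under the sign $\pm$, attach an independent copy of $\xi_\mp$ to each cube, and let $\xi(y_1)$ be the copy attached to the cube containing $y_1$. Put

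$$T(y)=b\,v(y)\,\xi(y_1)\,\mathbf 1\{bqv(y)\le1\}\,\mathbf e ,$$

so that $|T|\le1/2$. The conditional densities of the observations are bounded. Thus, with probability $1-O(1/n)$, no cube is visited twice by time $2n$. Up to this error in total variation, we may draw a fresh copy of $\xi_\mp$ at every step.

In the two resulting chains, when $bqv(Y_t)\le1$, the conditional law of $X_t/v(Y_t)$ is the same. It is the convolution of $g$ with the law of $b(\xi_++\xi_-)\mathbf e$. By Proposition 5(ii), the expected number of other times is at most $Cnb^\kappa$. The chain rule bounds the divergence by $Cnb^{k+4+\kappa}$, and the second claim follows as before. $\square$

### 4.3. The Hölder Case

A Hölder function cannot be redrawn at each step. Instead, we let the two noise densities differ by the sign of a fast oscillation, and use a smooth random mean to hide its phase at all levels below a threshold.

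**Proposition 7.** *Let $0<s<d/(k+2)$ and let $L$ be large enough. Then*

$$\liminf_{n\to\infty}\ \inf_{\hat f}\ \sup_{\mathcal M}\ \mathbb P\Big(|\hat f-f(x)|\ge c\,\ell^{-2\kappa-8}n^{-2/(k+4+\Delta)}\Big)\ge\frac12 .$$

**Proof.** Put

$$b=n^{-1/(k+4+\Delta)},\quad U=b^{-\Delta/\kappa},\quad \sigma=b\ell^{-\kappa-3},\quad \omega=\ell/\sigma,\quad \eta=\sigma^k\omega^{-2}.$$

The definition of $\Delta$ enters through the relations

$$Ub\le1,\qquad nU^{-\kappa}=b^{-k-4},\qquad nu^{-\kappa-d}(ub)^{d/s}\le b^{-2}\quad(1\le u\le U). \tag{15}$$

The first is $\Delta\le\kappa$, and the second is immediate. It suffices to check the third at the endpoints. At $u=1$ it reads $\Delta\le D/s$, and at $u=U$ it reads $\Delta d(1-s)\le\kappa D$.

*Step 1: the noise densities.* Let $x'=x-\pi\mathbf e/(6\omega)$. Choose the Gaussian density $g$ so that

$$f_0=(1-\eta)g+\eta\varphi_\sigma(\cdot-x')$$

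has mean zero and identity covariance. Then $g$ has mean $O(\eta)$ and covariance $I+O(\eta)$. Define

$$H(t)=\tfrac14\big(\sin3t-3e^{-4\ell^2}\sin t\big),\qquad f_\pm(z)=f_0(z)\pm\eta\,\varphi_\sigma(z-x')\,H\big(\omega\mathbf e^\top(z-x')\big).$$

Note that $|H|\le1/2$. The added term has vanishing moments up to order two. Indeed, after centring at $x'$, all of them vanish by symmetry except the first moment along $\mathbf e$. That one vanishes because

$$\int\mathbf e^\top z\,\sin(j\omega\mathbf e^\top z)\,\varphi_\sigma(z)\,dz=j\omega\sigma^2e^{-j^2\ell^2/2}.$$

As $\eta\sigma^{-k}\omega^2=1$ and $\omega\ge1/\sigma$, the pair $f_\pm$ is admissible. Furthermore,

$$f_+(x)-f_-(x)\ge c\omega^{-2}=cb^2\ell^{-2\kappa-8},\qquad \int\frac{(f_\pm-f_0)^2}{f_0}\le C\sigma^{k+4}. \tag{16}$$

By (14), it remains to construct a prior for which $\mathrm{TV}\to0$.

*Step 2: the prior.* Let $(\chi_j)_{j\ge0}$ be a standard smooth nonnegative dyadic partition of unity on $\mathbb R^k$. Here $\chi_0$ is supported in $\{|z|\le2\}$, and $\chi_j$ in $\{2^{j-1}\le|z|\le2^{j+1}\}$ for $j\ge1$. Let $\chi\ge0$ be smooth and supported in $[-1,1]^d$, with integer translates summing to one. For $\lambda=(j,m)$ with $m\in\mathbb Z^d$, put

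$$\phi_\lambda(y)=\chi_j(y_1)\,\chi(y/h_j-m),\qquad h_j=(2^jb)^{1/s}.$$

Keep the indices for which $\phi_\lambda$ does not vanish identically on $\{|y|\le U\}$, and let $\phi(y)$ be the vector of these functions. We call their supports *cells*. There are at most $b^{-C}$ cells, and they satisfy $2^j\le2U$ and $h_j\le C$. Each cell meets a bounded number of others. The entries of $\phi(y)$ have sum at most one, with equality when $|y|\le U$.

Under both signs, let

$$T_\theta(y)=v(y)\,\theta^\top\phi(y)\,\mathbf e,\qquad \theta\sim\mathcal N(0,\sigma^2I).$$

The derivatives of order $i\le\lceil s\rceil$ of $v\phi_\lambda$ are $O(2^jh_j^{-i})$. Hence $\|v\phi_\lambda\|_s\le C2^jh_j^{-s}=C/b$, and bounded overlap gives $\|T_\theta\|_s\le C\max_\lambda|\theta_\lambda|/b$. The set $\Theta=\{\max_\lambda|\theta_\lambda|\le\sigma\ell\}$ has prior mass tending to one, and $\|T_\theta\|_s\le1/2$ on it.

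Let $P_\theta^\pm$ be the law of the started chain up to time $2n$. Define $\tilde P_\theta^\pm$ in the same way, but with noise density $f_0$ whenever $|Y_t|>U$. By Proposition 5(ii), (15) and (16), uniformly on $\Theta$,

$$\mathrm{KL}(P_\theta^\pm,\tilde P_\theta^\pm)\le CnU^{-\kappa}\sigma^{k+4}=C(\sigma/b)^{k+4}\to0 .$$

It therefore suffices to compare the mixtures of the $\tilde P_\theta^\pm$.

Each of $f_0,f_+,f_-$ is a mixture of $g$ and a narrow component of weight $\eta$. Call time $t$ *marked* if its noise comes from the narrow component. Given the past, this has probability $\eta$. We add the marks to the observations and to the filtration, which can only increase the total variation distance.

*Step 3: the occupation of the cells.* Join two marked times if their states lie in a common cell. For an integer $q$, let $\mathcal E$ be the event that:

- every cell contains $Y_t$ for at most $\sigma^{-2}$ times $t\in\{1,\dots,2n\}$;
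- every connected component of marked times has at most $q$ elements.

We show that $\tilde P_\theta^\pm(\mathcal E)\to1$ uniformly on $\Theta$, for a large constant $q$.

Proposition 5(i) also holds for $f_0=(f_++f_-)/2$. Apply it to (11), using Minkowski's inequality if $\gamma\ge1$ and subadditivity otherwise. This gives $\mathbb ER_t^\gamma\le C\ell^{\kappa+1}$. Thus, with probability tending to one,

$$\sum_{t=0}^{2n}R_t^\gamma\le n\ell^{\kappa+2}. \tag{17}$$

By (9), the conditional density of $X_t$ at $z$ is at most

$$CR_{t-1}^{-k}\exp(-c|z|^2/R_{t-1}^2)\le CR_{t-1}^{\beta-k}R(z)^{-\beta},\qquad 0\le\beta\le\kappa+d .$$

Use this for $X_{t-p},\dots,X_{t-1}$ with $\beta=\gamma+k,\dots,\gamma+pk$, respectively. The product telescopes. For $t>p$, the density of $Y_t$ given $\mathcal F_{t-p-1}$ is therefore at most $CR_{t-p-1}^\gamma R(y_1)^{-\gamma-d}$.

On a cell $\mathcal C$ of index $(j,m)$, one has $R(y_1)\asymp2^j$ and $2^{j(\kappa-\gamma)}\le C$. On the event (17), relation (15) gives

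$$\sum_{t=p+1}^{2n}\mathbb P(Y_t\in\mathcal C\mid\mathcal F_{t-p-1})\le Cn\ell^{\kappa+2}2^{-j(\kappa+d)}h_j^d\le C\ell^{\kappa+2}b^{-2}=o(\sigma^{-2}). \tag{18}$$

Theorem A3 and a union bound over the cells now give the first requirement of $\mathcal E$.

Suppose that a component has more than $q$ elements. Then at least $q+1$ marked times have their states in the cells within distance $q$ of one cell, distance being measured in the intersection graph of the cells. Such a neighbourhood has at most $C_q$ cells. For marked visits to it, the sum corresponding to (18) is at most $C_q\eta\sigma^{-2}\le b$.

Apply Theorem A3 with $z=(q+1-p)/(p+1)$. The probability that (17) holds and some neighbourhood has that many marked visits is at most $b^{-C}(p+1)(eb/z)^z$. The exponent $C$ does not depend on $q$, so this tends to zero when $q$ is large enough.

*Step 4: comparison of the likelihoods.* Fix observations in $\mathcal E$. Let $\mathcal A$ be the set of marked times with $|Y_t|\le U$, and let $\zeta_t=\mathbf e^\top(X_t/v(Y_t)-x')$. The likelihood under $\tilde P_\theta^\pm$ is $\mathcal L(\theta)\Pi_\pm(\theta)$, where

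$$\Pi_\pm(\theta)=\prod_{t\in\mathcal A}\Big\{1\pm H\big(\omega(\zeta_t-\theta^\top\phi(Y_t))\big)\Big\}$$

and $\mathcal L(\theta)$ is a product of Gaussian factors that does not depend on the sign.

The product of $\mathcal L$ and the prior density is proportional to a Gaussian density in $\theta$, with precision matrix

$$\Omega=\sigma^{-2}I+\sum_{t=1}^{2n}c_t\,\phi(Y_t)\phi(Y_t)^\top .$$

Here $c_t=\sigma^{-2}$ at marked times and $0<c_t\le2$ otherwise. The ratio of the two mixture densities is $\mathbb E_*\Pi_+/\mathbb E_*\Pi_-$, where $\mathbb E_*$ refers to this Gaussian law.

By the Cauchy–Schwarz inequality, $\phi\phi^\top\preceq\operatorname{diag}(\phi)$. On $\mathcal E$, this gives $\Omega\preceq(q+3)\sigma^{-2}I$. Under $\mathbb E_*$ we can therefore write

$$\theta=\theta'+\sigma(q+3)^{-1/2}Z,$$

with $Z$ standard Gaussian and independent of $\theta'$.

Condition on $\theta'$. Distinct components of marked times involve disjoint coordinates of $Z$, so the expectation of $\Pi_\pm$ factorizes over the components. Let $F_\pm$ be the factor of one component. Then $F_\pm\ge2^{-q}$, and $F_+-F_-$ is twice the sum of the expected products of $H$ over the subsets of odd size of its times in $\mathcal A$.

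Expand such a product into complex exponentials. In each term, the dependence on $Z$ is through

$$\exp\big(-\mathrm i\,\ell(q+3)^{-1/2}\nu^\top Z\big),\qquad \nu=\sum_tj_t\,\phi(Y_t),\quad j_t\in\{\pm1,\pm3\}.$$

The entries of each $\phi(Y_t)$ sum to one, so those of $\nu$ sum to $\sum_tj_t$. This is a sum of an odd number of odd integers, and hence has modulus at least one. Since $\nu$ has at most $Cq$ nonzero entries, $|\nu|^2\ge1/(Cq)$. The expectation of each exponential thus has modulus at most $e^{-c\ell^2}$. There are boundedly many terms, with bounded coefficients, so

$$F_+/F_-=1+O(e^{-c\ell^2}),$$

uniformly in $\theta'$ and on $\mathcal E$.

Multiply over the at most $2n$ components and integrate in $\theta'$. The ratio of the mixture densities tends to one uniformly on $\mathcal E$. By Steps 2 and 3, $\mathcal E$ has probability tending to one under both mixtures. Hence $\mathrm{TV}\to0$. $\square$

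Propositions 3, 6 and 7 together prove (4) and the two cases without logarithms.

**Remark 3.** If $s<d/(k+2)$, every interval of length $O(n^{-2/(k+4)})$ has worst-case coverage at most $1/2+o(1)$ over $\mathcal M$. To see this, apply Proposition 7 to its midpoint, using a small positive $s$ when $s=0$. Confidence bounds of oracle width are thus not uniformly valid in this range, however $T$ and $V$ are estimated.

## 5. Examples

The rates below are read from (4), up to logarithmic factors.

### 5.1. One Dimension

Let $k=p=1$, as in (2). The rate is $n^{-2/5}$ for $s\ge1/3$. For $0<s<1/3$,

$$\Delta=(1-3s)\min\Big\{\frac1s,\ \frac{\kappa}{1-s}\Big\}.$$

Within this range, bursts improve the exponent exactly when $s<1/(1+\kappa)$. If $\kappa\le2$, they do so throughout the range. For $\kappa=2$, the index of the integrated Gaussian ARCH(1) process, and $s=0$, the exact order is $n^{-2/7}$.

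With $p$ lags and Lipschitz perturbations, $\Delta=\min\{(p-3)_+,\kappa\}$. The rate is $n^{-2/5}$ for $p\le3$, which is the range found for regression in [6]. It is $n^{-2/(p+2)}$ for $3\le p\le\kappa+3$, and it stays at $n^{-2/(5+\kappa)}$ for all larger $p$.

### 5.2. Two Dimensions

For $k=2$, the oracle exponent $1/3$ is attained exactly when $s\ge p/2$. If $p=1$ and $0<s<1/2$, then $\Delta=(1-2s)\min\{2/s,\ \kappa/(1-s)\}$. If $p\ge2$, moderate bursts bring no further gain, and $\Delta=\min\{(2p/s-4)_+,\ \kappa\}$ for $s>0$.

## 6. Conclusions

Under (B1)–(B3), the minimax exponent for the noise density at a point is $2/(k+4+\Delta)$. The oracle rate is impossible when $s<pk/(k+2)$, and the lower bounds hold even if the volatility is revealed. On the other hand, the bounded parts of $T$ and $V$ need not be estimated at all to obtain the rate $n^{-2/(k+4+\kappa)}$, or to obtain confidence bounds.

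For $0<s\le pk/(k+2)$, we have not determined the exact logarithmic factor. The estimator uses $s$, $r$ and $L$, and we have not treated noise densities with more than two derivatives.

## Appendix A

### Appendix A.1. The Forecasting Inequality of Vovk, Azoury and Warmuth

**Theorem A1** ([14,15])**.** *For any vectors $\psi_i$ and $\beta$ and any real numbers $\zeta_i$, the forecasts (5) satisfy*

$$\sum_{i\le N}(\zeta_i-\hat\zeta_i)^2\le|\beta|^2+\sum_{i\le N}(\zeta_i-\beta^\top\psi_i)^2+\sum_{i\le N}\lambda_i\zeta_i^2,$$

*where $\lambda_i=\psi_i^\top G_i^{-1}\psi_i$. Moreover, $\sum_{i\le N}\lambda_i\le\log\det G_N$.*

**Proof.** Let $z_i=\sum_{j\le i}\psi_j\zeta_j$. The minimum over $\beta$ of $|\beta|^2+\sum_{j\le i}(\zeta_j-\beta^\top\psi_j)^2$ is $\Lambda_i=\sum_{j\le i}\zeta_j^2-z_i^\top G_i^{-1}z_i$. The Sherman–Morrison formula gives $G_{i-1}^{-1}\succeq G_i^{-1}+G_i^{-1}\psi_i\psi_i^\top G_i^{-1}$. It follows that $\Lambda_i-\Lambda_{i-1}\ge(\zeta_i-\hat\zeta_i)^2-\lambda_i\zeta_i^2$, and we sum over $i$. The last claim follows from $1-\lambda_i=\det G_{i-1}/\det G_i$. $\square$

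### Appendix A.2. Harris' Theorem

**Theorem A2** ([21])**.** *Let $P$ be a Markov kernel and $W\ge0$ a function with $PW\le\rho W+B$, where $\rho<1$. Suppose that $P(y,\cdot)\ge\epsilon\nu$ whenever $W(y)\le B'$, for a probability measure $\nu$, some $\epsilon>0$ and some $B'>2B/(1-\rho)$. Then $P$ has a unique invariant probability $\pi$, one has $\int W\,d\pi\le B/(1-\rho)$, and*

$$\|P^j(y,\cdot)-\pi\|_{\mathrm{TV}}\le C(1+W(y))e^{-cj},$$

*where $c$ and $C$ depend only on $\rho,B,B',\epsilon$.*

### Appendix A.3. A Chernoff Bound for Adapted Indicators

**Theorem A3.** *Let $I_t$ be $\mathcal F_t$-measurable indicators, for $t$ in a finite interval of integers. For $z\ge\mu>0$,*

$$\mathbb P\Big(\sum_tI_t\ge(p+1)z,\ \ \sum_t\mathbb E(I_t\mid\mathcal F_{t-p-1})\le\mu\Big)\le(p+1)(e\mu/z)^z .$$

**Proof.** On this event, one residue class modulo $p+1$ contributes at least $z$ to the first sum. Along each class, the partial products of $\exp\{\lambda I_t-(e^\lambda-1)\mathbb E(I_t\mid\mathcal F_{t-p-1})\}$ form a supermartingale. Apply Markov's inequality with $e^\lambda=z/\mu$. $\square$
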